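\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TMC}{\operatorname{TMC}}
\newcommand{\LEX}{\operatorname{LEX}(C_{\max},\TMC)}
\newcommand{\J}{\mathcal J}

\title{The optimal exponent of approximation schemes for identical parallel
machine scheduling with product assignment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs and $m$ identical parallel machines, where placing job
$j$ on machine $M_i$ costs $c_{ij}=a_iw_j+b_j$. It was recently shown that the
makespan can be approximated within a factor $1+\varepsilon$, with no loss in
cost, in polynomial time of degree $O(\varepsilon^{-1}\log(1/\varepsilon))$.
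We prove that, under the Exponential Time Hypothesis (ETH), the best possible
degree is $\Theta(1/\varepsilon)$. This holds for the deadline-constrained,
the budget-constrained and the lexicographic problem. For the upper bound, we
give a deterministic algorithm that solves the deadline-constrained problem in
time $O(n\log n)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}m^{O(1/\varepsilon)}$.
For the lower bound, we show that time $f(\varepsilon)|I|^{o(1/\varepsilon)}$
is impossible under ETH, and that time $f(\varepsilon)|I|^{O(1)}$ is impossible
unless $\mathrm{FPT}=\mathrm{W}[2]$. With no loss in cost, both lower bounds
already hold for the green manufacturing costs $c_{ij}=l_ip_j$ and polynomially
bounded integer data. For costs $c_{ij}=a_iw_j$ written in binary, they hold
even if the cost may exceed its benchmark by a factor $2^n$. As a consequence,
the optimal degree under ETH is also $\Theta(1/\varepsilon)$ for the classical
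cost-free problem of makespan minimization with inclusive processing sets.

\vspace{2mm}\noindent\textbf{Keywords:} Scheduling; Identical parallel
machines; Machine assignment costs; Approximation schemes; Exponential Time
Hypothesis; Inclusive processing sets
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Machines of equal speed often differ in what it costs to use them. A planner
then wants a short schedule that stays within a budget, or that is as cheap as
possible for its length. Two cost models have been studied extensively. In
green manufacturing, the cost is proportional to the processing time, so that
$c_{ij}=l_ip_j$ \citep{Li2016,Jiang2023,Li2024}. In bicriteria scheduling, the
cost is the sum or the product of a machine parameter and a job parameter
\citep{Leung2012,Lee2014,Kononov2019}. All of these are special cases of
\begin{equation}
    c_{ij}=a_iw_j+b_j.
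    \label{eq:cost}
\end{equation}

\citet{Li2026} proved that, for the costs \eqref{eq:cost}, the makespan can be
approximated within any factor $1+\varepsilon$ without any loss in cost. The
running time of that algorithm is
\begin{equation}
    O(n\log n)+(1+m/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))},
    \label{eq:old-time}
\end{equation}
so its degree grows as $\varepsilon$ decreases. The first approximation scheme
for identical machines without costs had the same drawback
\citep{Hochbaum1987}. It was later replaced by efficient polynomial-time
approximation schemes (EPTASs), which run in time $f(\varepsilon)|I|^{O(1)}$.
One would hope for the same development in the presence of costs.

We show that, under standard complexity assumptions, this development cannot
take place. We also determine how fast the degree must grow. The answer is
$\Theta(1/\varepsilon)$, and attaining it requires a new algorithm.

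\subsection{Problem definition}
\label{subsec:problem}

There are identical machines $M_1,\ldots,M_m$ and a set $\J$ of $n$ jobs.
Machine $M_i$ has a coefficient $a_i\ge0$. Job $j$ has a processing time
$p_j>0$, a weight $w_j\ge0$ and a fixed cost $b_j\ge0$. A schedule assigns each
job to one machine. Its makespan $C_{\max}$ is the largest machine load, and
its total machine assignment cost ($\TMC$) is the sum of the costs
\eqref{eq:cost} of its assignments. We study the three problems of
\citet{Li2026}.
\begin{itemize}
\item In $P|C_{\max}\le T|\TMC$, a deadline $T$ is given. The benchmark
makespan is $T$, and the benchmark cost is the least cost $Z^*(T)$ of a
schedule that meets the deadline.
\item In $P|\TMC\le\widehat U|C_{\max}$, a budget $\widehat U$ is given. The
benchmark cost is $\widehat U$, and the benchmark makespan is the least
makespan of a schedule within the budget.
\item In $\LEX$, the benchmark makespan is the minimum makespan $C^*$, and the
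benchmark cost is $Z^*(C^*)$.
\end{itemize}
A \emph{scheme with cost factor $\beta$} receives an instance and a number
$0<\varepsilon\le1$. Whenever the instance is feasible, it returns a schedule
whose makespan is at most $1+\varepsilon$ times the benchmark makespan and
whose cost is at most $\beta$ times the benchmark cost. A scheme is
\emph{cost-exact} if $\beta=1$. For the budget-constrained problem, a
cost-exact scheme that is polynomial for each fixed $\varepsilon$ is a
polynomial-time approximation scheme (PTAS) in the usual sense.

We also consider scheduling with \emph{inclusive processing sets}, also called
hierarchical scheduling. In this problem there are no costs, job $j$ may only
use the machines $M_1,\ldots,M_{d_j}$, and the makespan is minimized.

\subsection{Related work}
\label{subsec:related}

\paragraph{Identical machines without costs.}
The PTAS of \citet{Hochbaum1987} rounds the large jobs to a bounded number of
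sizes and keeps one counter per size in a dynamic program. EPTASs were given by
\citet{Alon1998}, \citet{Jansen2010} and \citet{Jansen2020}. They exploit the
fact that only the number of machines of each configuration matters.
\citet{Chen2014} proved that, under ETH, the factor $f(\varepsilon)$ must be
almost exponential in $1/\varepsilon$. \citet{Buchem2021} obtained additive
approximation schemes by fixing how many jobs each machine receives from each
of a few size intervals of equal width. \citet{Jansen2026} recently gave
efficient additive schemes.

\paragraph{Assignment costs.}
For arbitrary costs, the algorithm of \citet{Shmoys1993} attains the optimal
cost with makespan $2T$, and no factor below $3/2$ is possible unless
$\mathrm{P}=\mathrm{NP}$ \citep{Lenstra1990}. For a fixed number of machines,
\citet{Angel2001} gave a fully polynomial cost-exact scheme. For
$c_{ij}=l_ip_j$ under a budget, the constant factors of \citet{Li2016} and
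\citet{Jiang2023} were improved to a PTAS by \citet{Li2024}. For $\LEX$,
constant factors are due to \citet{Lee2014} and \citet{Kononov2019}.
\citet{Li2026} gave cost-exact schemes for all three problems with the costs
\eqref{eq:cost}. A later preprint gives approximation schemes for additive
costs in which the cost incurred on each single machine is bounded
\citep{Additive2026}.

\paragraph{Processing set restrictions.}
\citet{Ou2008} gave a PTAS for inclusive processing sets, and
\citet{Epstein2011} gave PTASs for several extensions. Unrelated machines with
processing times of rank two, that is, $p_{ij}=\langle u_i,v_j\rangle$ with
nonnegative vectors $u_i,v_j\in\mathbb R^2$, admit a quasi-polynomial-time
approximation scheme \citep{Bhaskara2013}.

\paragraph{Relation to the present work.}
We are not aware of an earlier result that excludes an EPTAS for the costs
\eqref{eq:cost} or for inclusive processing sets. Several of our tools are
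borrowed. The comparison of costs through prefix weights and the treatment of
small jobs come from \citet{Li2024} and \citet{Li2026}. Size classes of equal
width are used as in \citet{Buchem2021}. Lemma~\ref{lem:walk} is an instance of
the familiar technique of geometric rounding in a dynamic program
\citep{Papadimitriou2000}. Counter machines were used as a source of
parameterized hardness by \citet{Bodlaender2022}, and the encoding of tuples by
digits goes back to the reductions for numerical matching problems in
\citet{Garey1979}.

\subsection{Our contributions}
\label{subsec:contributions}

Our first result is a deterministic cost-exact scheme for
$P|C_{\max}\le T|\TMC$ with the costs \eqref{eq:cost} and running time
\[
    O(n\log n)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,m^{O(1/\varepsilon)}
\]
(Theorem~\ref{thm:deadline}). Compared with \eqref{eq:old-time}, the exponent
of $m$ loses its logarithmic factor, while the factor that depends only on
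$\varepsilon$ keeps its form. The same exponent is obtained for the other two
problems (Theorem~\ref{thm:outer}).

The rounding in \citet{Li2026} leaves
$\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ job types, and each type needs a
counter. We group the types into $O(1/\varepsilon)$ classes and keep exact
counters only for the classes. The counter of a type is stored with a bounded
number of significant digits, relative to its value in the cheapest order of
the class. Such an approximation would normally increase the cost. We prevent
this by giving each machine one \emph{free slot}, which accepts any job of a
given class. One free slot per machine turns out to be enough to move every
counter slightly towards the cheapest order, and the resulting margin absorbs
all rounding errors.

Our second result is a matching lower bound (Theorem~\ref{thm:lower}). For
each of the three problems, no cost-exact scheme runs in time
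$f(\varepsilon)|I|^{o(1/\varepsilon)}$ unless ETH fails, and none runs in time
$f(\varepsilon)|I|^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[2]$. This holds for
$c_{ij}=l_ip_j$ with polynomially bounded integer data. Under the second
assumption, the PTAS of \citet{Li2024} therefore cannot be replaced by an
EPTAS. For $c_{ij}=a_iw_j$ with numbers written in binary, the same bounds hold
even for the cost factor $2^n$. The proof shows that, when all machines are
full, the numbers of jobs of each size that have been used so far can serve as
the memory of a nondeterministic program.

Both lower bounds also apply to inclusive processing sets and to processing
times of rank two (Corollary~\ref{cor:lower}). For inclusive processing sets,
our algorithm matches the bound under ETH (Corollary~\ref{cor:inclusive}).

Section~\ref{sec:preliminaries} collects notation and two auxiliary lemmas.
Section~\ref{sec:deadline} contains the algorithm for the deadline-constrained
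problem, and Section~\ref{sec:outer} derives the algorithms for the other
problems. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Instances and schedules.}
We write $[k]=\{1,\ldots,k\}$ and $x^+=\max\{x,0\}$. Logarithms have base two.
The encoding length of an instance is $|I|$. Algorithms are deterministic,
upper bounds on running times count arithmetic operations, and $f$ always
denotes a computable function. For $X\subseteq\J$, let $P(X)$ and $W(X)$ be the
total processing time and the total weight of $X$.

The machines are numbered so that $a_1\le\cdots\le a_m$. For a schedule
$\sigma$, let $W_r(\sigma)$ be the total weight of the jobs on
$M_1,\ldots,M_r$. Summation by parts expresses the cost of $\sigma$ as
\begin{equation}
    Z(\sigma)=\sum_{j\in\J}(a_mw_j+b_j)-\sum_{r=1}^{m-1}(a_{r+1}-a_r)W_r(\sigma).
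    \label{eq:prefix-cost}
\end{equation}
The first sum does not depend on $\sigma$, so a schedule is cheap when its
prefix weights are large.

\paragraph{Small jobs.}
Let $\J_S$ be a set of jobs with processing times at most $\delta$, listed in
non-increasing order of $w_j/p_j$. For $\xi\ge0$, let $S(\xi)$ be the shortest
prefix of this list with $P(S(\xi))\ge\min\{\xi,P(\J_S)\}$. The following lemma
is due to \citet[Lemmas 3 and 4]{Li2026}.

\begin{lemma}
\label{lem:small}
Every $Y\subseteq\J_S$ with $P(Y)\le\xi$ satisfies $W(Y)\le W(S(\xi))$.
Moreover, $P(S(\xi')\setminus S(\xi))\le\xi'-\xi+\delta$ for $\xi\le\xi'$.
\end{lemma}

\begin{proof}
We have $P(Y)\le P(S(\xi))$. If $S(\xi)$ is empty, then so is $Y$. Otherwise,
let $\varrho$ be the ratio $w_j/p_j$ of the last job of $S(\xi)$. Then
$W(S(\xi))-W(Y)\ge\varrho\,(P(S(\xi))-P(Y))\ge0$. The second claim holds
because $P(S(\xi))$ exceeds $\min\{\xi,P(\J_S)\}$ by an amount in $[0,\delta]$.
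\end{proof}

\paragraph{Walks with meters.}
Let $\mathcal G$ be a directed graph with a start node, an end node and a
profit on each arc. Suppose that there are $Q\ge1$ \emph{meters}. For each
meter, some arcs are \emph{ticks} and some other arcs are \emph{resets}. Each
node has a \emph{limit} of at least $1$ for each meter, and this limit is the
same at both ends of every arc that is not a reset of the meter. A \emph{run}
of a meter in a walk is a maximal subwalk without a reset of that meter. All
nodes of a run have the same limit. A walk is \emph{$\gamma$-valid} if, for
every meter, the number of ticks in each run is at most $\gamma$ times the
limit of the run.

\begin{lemma}
\label{lem:walk}
Let $h\ge1$ be an integer, let $0<\eta\le1$, and consider walks with exactly
$2^h$ arcs from the start node to the end node. In time
$|\mathcal G|^{O(1)}(2h/\eta)^{O(Q)}$, one can either report correctly that no
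$1$-valid walk exists, or find a $(1+\eta)$-valid walk whose profit is at least
that of every $1$-valid walk.
\end{lemma}

\begin{proof}
Let $\gamma=1+\eta/(2h)$. We attach a \emph{summary} to each walk with $2^i$
arcs, where $0\le i\le h$. For each meter, it records whether the walk contains
a reset, together with two numbers called the head and the tail. They estimate
the numbers of ticks before the first reset and after the last reset. If there
is no reset, both estimate the total number of ticks. For a single arc, they
are exact.

For a longer walk, let $x$ be the tail of its first half plus the head of its
second half, and let $\lfloor x\rfloor_\gamma$ be $x$ rounded down to a power
of $\gamma$, with $\lfloor0\rfloor_\gamma=0$. The head of the walk is the head
of the first half if that half contains a reset, and $\lfloor x\rfloor_\gamma$
otherwise. The tail is defined symmetrically. By induction, every estimate lies
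between $\gamma^{-i}$ times the true value and the true value. A single arc is
always \emph{accepted}. A longer walk is accepted if both halves are accepted
and, for every meter, $x$ is at most the limit at the middle node.

Every $1$-valid walk is accepted. Conversely, consider a run with at least two
arcs in an accepted walk. Take the shortest piece in the recursive halving that
contains the run. The middle node of this piece lies inside the run, and the
value $x$ tested there estimates the number of ticks of the whole run. This
number is therefore at most $\gamma^h\le1+\eta$ times the limit. A run with at
most one arc respects its limit trivially. Hence every accepted walk is
$(1+\eta)$-valid.

Whether two accepted halves form an accepted walk, and the summary of that
walk, depend only on their end nodes and summaries. For $i=0,\ldots,h$, we can
thus compute a most profitable accepted walk for each pair of end nodes and
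each summary. An estimate takes $O(h^2/\eta)$ values, which gives the time
bound.
\end{proof}

\paragraph{Complexity assumptions.}
ETH asserts that 3-SAT with $\nu$ variables cannot be solved in time
$2^{c\nu}$ for some $c>0$ \citep{Impagliazzo2001}. In \textsc{Dominating Set},
we are given a graph with $N$ vertices and an integer $k\le N$. The question is
whether there is a set of at most $k$ vertices that meets the closed
neighborhood of every vertex. This problem cannot be solved in time
$f(k)N^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[2]$, and it cannot be solved in
time $f(k)N^{o(k)}$ unless ETH fails; see \citet{Chen2006} and
\citet[Chapters 13 and 14]{Cygan2015}.

\section{An approximation algorithm for
\texorpdfstring{$P|C_{\max}\le T|\TMC$}{the deadline-constrained problem}}
\label{sec:deadline}

We scale the processing times so that $T=1$. We assume that every $p_j$ is at
most $1$ and that $P(\J)\le m$, since the instance is infeasible otherwise. Let
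$E$ be the smallest power of two with $E\ge4/\varepsilon$, and set
\[
    \delta=1/E,\qquad H=16E,\qquad D=32HE,\qquad \Gamma=12DH.
\]
Section~\ref{subsec:types} groups the jobs, and Section~\ref{subsec:plans}
defines plans, which are compressed descriptions of schedules.
Sections~\ref{subsec:sound} and~\ref{subsec:complete} convert plans into
schedules and schedules into plans. Section~\ref{subsec:algorithm} computes a
good plan.

\subsection{Classes and types}
\label{subsec:types}

A job is \emph{small} if $p_j\le\delta$ and \emph{large} otherwise. Let $\J_S$
be the set of small jobs. There are fewer than $mE$ large jobs. For
$t\in[E-1]$, \emph{class} $t$ consists of the jobs with
$t\delta<p_j\le(t+1)\delta$.

We split the size interval of class $t$, from left to right, into intervals of
length $t\delta^2$, the last of which may be shorter. The jobs whose sizes lie
in one such interval form a \emph{type}. Empty classes and types are ignored.
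The \emph{nominal size} $\underline p_\tau$ of a type $\tau$ is the left
endpoint of its interval. It is a multiple of $\delta^2$, and every job $j$ of
the type satisfies
\begin{equation}
    \underline p_\tau<p_j\le(1+\delta)\,\underline p_\tau.
    \label{eq:nominal}
\end{equation}
Class $t$ has at most $\lceil E/t\rceil\le E$ types, so the total number of
types is $O(E\log E)$.

We list the $n_t$ jobs of class $t$ in non-increasing order of weight. Let
$R_t(s)$ be the set of the first $s$ jobs, and let $\theta_t(s)$ be the weight
of the job at place $\max\{s,1\}$. Jobs in $R_t(s)$ weigh at least
$\theta_t(s)$, and the other jobs of the class weigh at most $\theta_t(s)$.
Hence every set $X$ of $s$ jobs of the class satisfies
\begin{equation}
    W(X)=W(R_t(s))-\sum_{j\in X\triangle R_t(s)}|w_j-\theta_t(s)|.
    \label{eq:loss}
\end{equation}

Each type $\tau$ inherits the order of its class. We identify its $n_\tau$ jobs
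with the \emph{positions} $1,\ldots,n_\tau$, and we write $w_\tau(x)$ for the
weight at position $x$. Let $\rho_\tau(s)$ be the number of jobs of type $\tau$
in $R_t(s)$. For $0\le\alpha\le\alpha'\le n_\tau$, define
\begin{equation}
    \operatorname{loss}_\tau(s;\alpha,\alpha')
    =\sum_{x=\min\{\alpha,\rho_\tau(s)\}+1}^{\max\{\alpha',\rho_\tau(s)\}}
    |w_\tau(x)-\theta_t(s)|.
    \label{eq:type-loss}
\end{equation}
A \emph{window} of $\tau$ is a set $\{iH+1,\ldots,(i+1)H\}$ of positions, where
$i\ge0$ is an integer and $(i+1)H\le n_\tau$. Any $x$ consecutive positions
contain at least $\lfloor x/(2H)\rfloor$ windows. We write
$\kappa(x)=x-\lfloor x/(2H)\rfloor$; this function is non-decreasing on the
nonnegative integers.

\subsection{Plans}
\label{subsec:plans}

A plan creates slots for the large jobs on $M_1,\ldots,M_m$, in this order. It
is a sequence of operations on a \emph{state}, which consists of
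\begin{itemize}
\item the index $r$ of the current machine, its nominal load $\lambda$, and a
bit recording whether it has a free slot;
\item the capacity $\xi$ left for small jobs on the completed machines;
\item for each class $t$, the number $s_t$ of its slots created so far;
\item for each type $\tau$, two integers $\alpha_\tau\le\alpha'_\tau$ and one
bit, which is used in rule (R2) below.
\end{itemize}
Initially $r=1$ and all other components are zero. A type is \emph{exact} if
$\alpha_\tau=\alpha'_\tau$. Otherwise, the positions
$\alpha_\tau+1,\ldots,\alpha'_\tau$ form its \emph{open block}. In the
following operations, $\tau$ is a type of class $t$.
\begin{description}
\item[Fixed slot of type $\tau$.] Increase $s_t$ by $1$ and $\lambda$ by
$\underline p_\tau$. If $\tau$ is exact, increase $\alpha_\tau$ and
$\alpha'_\tau$ by $1$ and \emph{reserve} the new position $\alpha_\tau$ for the
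slot. Otherwise, \emph{charge} the slot to the open block.
\item[Free slot of class $t$.] Increase $s_t$ by $1$ and $\lambda$ by
$t\delta$.
\item[Skip.] For an exact type, increase $\alpha_\tau$ and $\alpha'_\tau$ by
$1$ without reserving the position.
\item[Open.] For an exact type with $\alpha_\tau$ divisible by $H$, replace
$\alpha'_\tau$ by a larger multiple of $H$.
\item[Close.] For a type with an open block, replace $\alpha_\tau$ by
$\alpha'_\tau$.
\item[End of machine.] Add $1-\lambda$ to $\xi$, and pass to the next machine
with $\lambda=0$.
\end{description}
A \emph{plan} is a sequence of operations that obeys the following rules.
\begin{enumerate}
\item[(R1)] Always $\lambda\le1$, $s_t\le n_t$ and $\alpha'_\tau\le n_\tau$.
Each machine has at most one free slot.
\item[(R2)] Every window that is traversed while its type is exact contains a
skipped position. The bit of the type records whether its current window
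already contains one.
\item[(R3)] At all times, each $x\in\{\alpha_\tau,\alpha'_\tau\}$ is divisible
by some $g\in\{1,2,4,\ldots\}$ with $|x-\rho_\tau(s_t)|\le\Gamma g$.
\item[(R4)] At the end of each machine, every class $t$ satisfies
\[
    \sum_\tau\kappa\bigl((\alpha'_\tau-\rho_\tau)^+\bigr)
    \le\sum_\tau(\rho_\tau-\alpha'_\tau)^+
    \quad\text{and}\quad
    \sum_\tau\kappa\bigl((\rho_\tau-\alpha_\tau)^+\bigr)
    \le\sum_\tau(\alpha_\tau-\rho_\tau)^+,
\]
where $\rho_\tau=\rho_\tau(s_t)$ and the sums range over the types of the
class.
\item[(R5)] The last operation is the end of $M_m$. After it, $s_t=n_t$ for all
classes, $\alpha_\tau=\alpha'_\tau=n_\tau$ for all types, and $\xi\ge P(\J_S)$.
\end{enumerate}
Rule (R3) keeps the number of states small. Rule (R4) will allow us to fill the
free slots at no further loss of weight.

The state does not record how many slots have been charged to a block, so this
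number is restricted separately. A plan is \emph{strict} if every block of
length $g$ is charged with at most $(1-2/H)g$ slots. It is \emph{admissible} if
every such block is charged with at most $(1-1/H)g$ slots.

Using the state just after the end of machine $M_r$, we define
\begin{equation}
    \Psi_r=W(S(\xi))+\sum_t\Bigl(W(R_t(s_t))
    -\sum_{\tau\text{ in class }t}
    \operatorname{loss}_\tau(s_t;\alpha_\tau,\alpha'_\tau)\Bigr).
    \label{eq:psi}
\end{equation}
The \emph{profit} of the plan is $\sum_{r=1}^{m-1}(a_{r+1}-a_r)\Psi_r$.

\subsection{From plans to schedules}
\label{subsec:sound}

An admissible plan is turned into a schedule as follows. For the slots charged
to a block, we reserve distinct positions of the block that are not divisible
by $H$. Admissibility guarantees that there are enough of them. Every fixed
slot receives the job at its reserved position. By (R5), the number of
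unreserved jobs of a class equals the number of its free slots. We put these
jobs into the free slots, with heavier jobs on machines of smaller index.
Finally, $M_r$ receives the small jobs $S(\xi_r)\setminus S(\xi_{r-1})$, where
$\xi_r$ is the value of $\xi$ after the end of $M_r$ and $\xi_0=0$.

\begin{lemma}
\label{lem:sound}
The schedule $\widehat\sigma$ obtained from an admissible plan has makespan at
most $1+3\delta$ and satisfies $W_r(\widehat\sigma)\ge\Psi_r$ for every
$r\in[m]$.
\end{lemma}

\begin{proof}
All jobs are assigned, by (R5). Consider a machine with nominal load $\lambda$.
The job in its free slot exceeds the nominal size of that slot by at most
$\delta$. By \eqref{eq:nominal} and Lemma~\ref{lem:small}, its load is at most
$(1+\delta)\lambda+\delta+(1-\lambda)+\delta\le1+3\delta$.

Fix $r$ and a class $t$, and consider the state after the end of $M_r$. Write
$s=s_t$, $R=R_t(s)$ and $\rho_\tau=\rho_\tau(s)$. Let $A$ be the set of jobs of
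the class that are reserved for slots on $M_1,\ldots,M_r$, and let $B$ be the
set of those reserved for later slots. For each type, the positions in $A$ are
at most $\alpha'_\tau$, and the positions in $B$ are greater than
$\alpha_\tau$. The machines $M_1,\ldots,M_r$ receive $A$ together with the
$s-|A|$ heaviest unreserved jobs. Their jobs from class $t$ therefore weigh at
least as much as any set $X$ of $s$ jobs of the class with $A\subseteq X$ and
$X\cap B=\varnothing$. We construct a suitable set $X$.

Let $A'=A\setminus R$ and $B'=B\cap R$. The jobs of $A'$ have positions in the
intervals $(\rho_\tau,\alpha'_\tau]$, and those of $B'$ have positions in the
intervals $(\alpha_\tau,\rho_\tau]$. Every window contains an unreserved
position, by (R2) and by our choice of positions inside blocks. Together with
(R4), this gives
\[
    |A'|\le\sum_\tau(\rho_\tau-\alpha'_\tau)^+
    \qquad\text{and}\qquad
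    |B'|\le\sum_\tau(\alpha_\tau-\rho_\tau)^+.
\]
Suppose that $|A'|\ge|B'|$. The jobs with positions in the intervals
$(\alpha'_\tau,\rho_\tau]$ lie in $R\setminus A$, and there are at least $|A'|$
of them. We add such jobs to $B'$ until $|B'|=|A'|$. If instead $|A'|<|B'|$, we
enlarge $A'$ in the same way by jobs with positions in the intervals
$(\rho_\tau,\alpha_\tau]$, which lie outside $R\cup B$.

In both cases, $X=(R\cup A')\setminus B'$ has $s$ elements, contains $A$ and
avoids $B$. Every job of $X\triangle R=A'\cup B'$ occurs in one of the sums
\eqref{eq:type-loss}. By \eqref{eq:loss},
\[
    W(X)\ge W(R)-\sum_\tau\operatorname{loss}_\tau(s;\alpha_\tau,\alpha'_\tau).
\]
Summing over the classes and adding the small jobs $S(\xi_r)$ proves the claim.
\end{proof}

\subsection{From schedules to plans}
\label{subsec:complete}

In this section, $\sigma$ is a fixed schedule with makespan at most $1$. We
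construct a strict plan with $\Psi_r\ge W_r(\sigma)$ for every $r$.

\paragraph{Free slots.}
Each large job of $\sigma$ defines a slot of its type on its machine. We order
the slots by machine index, and arbitrarily within a machine. For each type, we
split its slots into consecutive groups of $E$ slots and discard an incomplete
last group. A machine holds fewer than $E$ slots, so any $v$ groups meet at
least $v$ machines. By Hall's theorem, we can choose one slot from each group
so that no two chosen slots lie on the same machine. The chosen slots are
declared free, and all others are fixed. We continue to associate a free slot
with its original type. Then
\begin{equation}
    \text{any $x$ consecutive slots of a type include more than $x/E-2$ free slots.}
    \label{eq:free}
\end{equation}

\paragraph{The pointer of a type.}
Fix a type $\tau$ of class $t$. We measure time by the number $s$ of slots of
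class $t$ seen so far. Let $z(s)$ be the number of slots of type $\tau$ among
them, and let
\[
    d(s)=z(s)-\rho_\tau(s).
\]
Then $d(0)=d(n_t)=0$. In one step, $d$ changes by at most $1$. It cannot
decrease at a slot of type $\tau$, and it cannot increase at any other slot.

Let $\ell^*(s)$ be $d(s)/D$ rounded towards zero. Let $\varphi(s',s)$ be the
number of free slots of type $\tau$ among the slots $s'+1,\ldots,s$. We define
the \emph{lag} and the \emph{pointer} by
\[
    \ell(s)=\min_{0\le s'\le s}\bigl(\ell^*(s')+\varphi(s',s)\bigr)
    \qquad\text{and}\qquad y(s)=z(s)-\ell(s).
\]
The pointer follows $z$, but it is pulled towards $\rho_\tau$ by about a $1/D$
fraction of the distance between the two.

\begin{lemma}
\label{lem:pointer}
The lag and the pointer have the following properties.
\begin{enumerate}
\item[(a)] We have $d/D-2<\ell<d/D+1$ and $|\ell|\le|d|/D+1$. If $|d|\le D/2$,
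then $\ell=0$. At all times, $2\ell$ lies between $0$ and $d$.
\item[(b)] The pointer moves from $0$ to $n_\tau$ in steps of $0$ or $1$. It
advances at every fixed slot of type $\tau$.
\item[(c)] For $s<s'$, we have $|d(s')-d(s)|\le D\,(y(s')-y(s)+3)$.
\item[(d)] Call a position \emph{taken} if the pointer reaches it at a fixed
slot of type $\tau$. Among any $H/2$ consecutive positions, at least one is not
taken.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $\ell\le\ell^*$. Let $s'\le s$. If $\ell^*(s)-\ell^*(s')=j\ge2$,
then $d$ has grown by at least $(j-1)D$, so at least that many slots of type
$\tau$ have passed. By \eqref{eq:free}, $\varphi(s',s)\ge j-1$. Hence
$\ell\ge\ell^*-1$. Next, suppose that $d(s)\ge-D/2$ and $\ell^*(s')=-j<0$. Then
$d$ has grown by at least $jD/2$, and \eqref{eq:free} gives
$\varphi(s',s)\ge j$. Hence $\ell(s)\ge0$ whenever $d(s)\ge-D/2$.

These facts give the first two assertions and show that $\ell$ is zero or has
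the sign of $d$. If $\ell\ne0$, then $|d|>D/2$, so
$|\ell|\le3|d|/D\le|d|/2$.

(b) We have $\ell(s)=\min\{\ell^*(s),\ \ell(s-1)+\varphi(s-1,s)\}$. At a slot
of type $\tau$, the value $\ell^*$ does not decrease. Thus $\ell$ is unchanged
if the slot is fixed, and it grows by $0$ or $1$ if the slot is free. At any
other slot, $\ell^*$ drops by at most $1$, so $\ell$ drops by $0$ or $1$.
Finally, $\ell(0)=\ell(n_t)=0$ by (a).

(c) Write $\Delta$ for changes between the times $s$ and $s'$. By (a),
\begin{equation}
    |\Delta\ell-\Delta d/D|<3.
    \label{eq:lag-change}
\end{equation}
If $\Delta d\le0$, then $\Delta y\ge-\Delta\ell>|\Delta d|/D-3$. If
$\Delta d>0$, then $\Delta z\ge\Delta d$, and so
$\Delta y>\Delta d-\Delta d/D-3\ge\Delta d/D-3$.

(d) Suppose that $H/2=8E$ consecutive positions are all taken. Consider the
steps from the one that reaches the first of these positions to the one that
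reaches the last. They include $x\ge8E$ slots of type $\tau$, of which $j$ are
free. During these steps, the pointer advances only at fixed slots of type
$\tau$. Thus $\Delta y=x-j$ and $\Delta\ell=j$. Since $\Delta d\le x$,
\eqref{eq:free} and \eqref{eq:lag-change} give $x/E-2<j<x/D+3$. This is
impossible for $x\ge8E$, because $D\ge8E$.
\end{proof}

\paragraph{Blocks.}
Consider the intervals $(\alpha,\alpha+g]$ in which $g\ge H$ is a power of two
and $\alpha\le n_\tau$ is a nonnegative multiple of $g$. Such an interval is
\emph{tall} if $\alpha+g\le n_\tau$ and $|d|\ge4Dg$ at the first time with
$y=\alpha$. By Lemma~\ref{lem:pointer}(c), at all times with
$\alpha\le y\le\alpha+g$ we have
\begin{equation}
    |d|\ge2Dg\ \text{ if the interval is tall,}
    \qquad
    |d|\le\tfrac{11}{2}Dg\ \text{ if it is not.}
    \label{eq:tall}
\end{equation}
For an interval that extends beyond $n_\tau$, the second bound follows by
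comparison with the final time, at which $d=0$. The maximal tall intervals are
pairwise disjoint. They will be the blocks of type $\tau$.

\begin{lemma}
\label{lem:complete}
For every schedule $\sigma$ with makespan at most $1$, there is a strict plan
with $\Psi_r\ge W_r(\sigma)$ for every $r\in[m]$.
\end{lemma}

\begin{proof}
We create the fixed and free slots of $\sigma$ in order, and we end each
machine once all its slots have been processed. After creating a slot, we
update each type of its class in three steps.
\begin{enumerate}
\item If the type is exact and its pointer has advanced other than at a fixed
slot of this type, we skip a position.
\item If the pointer has reached the right end of the open block, we close the
block.
\item If the pointer has just reached $\alpha$ and some block has the form
$(\alpha,\alpha+g]$, we open this block.
\end{enumerate}
After the update, either $\alpha_\tau=\alpha'_\tau=y$, or a block is open and
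$\alpha_\tau\le y<\alpha'_\tau$.

Nominal sizes are smaller than actual sizes, which gives (R1). It also shows
that, after the end of $M_r$, the value $\xi$ is at least the processing time
of the small jobs of $\sigma$ on $M_1,\ldots,M_r$. With
Lemma~\ref{lem:pointer}(b), this gives (R5). The slots charged to a block
correspond to its taken positions. Hence Lemma~\ref{lem:pointer}(d) gives both
strictness and (R2).

Consider the state after an update. If a block of length $g$ is open, then
$|\ell|\ge2g-2\ge g$ by \eqref{eq:tall} and Lemma~\ref{lem:pointer}(a). Whether
or not a block is open, $\alpha_\tau$ and $\alpha'_\tau$ are therefore within
$|\ell|$ of $y=z-\ell$. They lie between $z$ and $z-2\ell$, and
Lemma~\ref{lem:pointer}(a) gives
\begin{equation}
    \alpha_\tau\text{ and }\alpha'_\tau\text{ lie between }\rho_\tau
    \text{ and }z,\text{ at distance at most }2|d|/D+2\text{ from }z.
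    \label{eq:between}
\end{equation}

We verify (R3). If a block of length $g$ is open, then the interval of length
$2g$ that contains it is not tall. By \eqref{eq:tall}, $|d|\le11Dg$. Both ends
of the block are multiples of $g$, and by \eqref{eq:between} they are within
$11Dg$ of $\rho_\tau$. If the type is exact, then the interval
$(\alpha,\alpha+H]$ with $\alpha=H\lfloor y/H\rfloor$ is not tall, so
$|y-\rho_\tau|\le|d|\le6DH$. Every value that $\alpha_\tau$ or $\alpha'_\tau$
takes while a slot is being processed is held by one of them just before that
slot or just after the update. In between, $\rho_\tau$ changes by at most $1$.
Thus (R3) holds with $\Gamma=12DH$.

We verify (R4) for a class at the end of a machine. We now write $z_\tau$ and
$d_\tau$ to distinguish its types. Since $\sum_\tau d_\tau=0$, we may put
$K=\sum_\tau d_\tau^+=\sum_\tau(-d_\tau)^+$. If every $|d_\tau|$ is at most
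$D/2$, then all lags are zero, all types are exact, and
$\alpha_\tau=\alpha'_\tau=z_\tau$. In both inequalities of (R4), the left side
is then at most $K$ and the right side equals $K$. Otherwise $K>D/2=16HE$. The
class has at most $E$ types, so \eqref{eq:between} shows that in both
inequalities
\[
    \text{left side}\le K-\frac{K}{2H}+E
    \qquad\text{and}\qquad
    \text{right side}\ge K-\frac{2K}{D}-2E.
\]
Since $K/(2H)-2K/D\ge K/(4H)>3E$, rule (R4) holds.

It remains to compare weights at the end of $M_r$. The jobs of class $t$ that
$\sigma$ places on $M_1,\ldots,M_r$ weigh at most as much as the set consisting
of the first $z_\tau$ jobs of each type. By \eqref{eq:loss}, this set has
weight
\[
    W(R_t(s_t))-\sum_\tau\operatorname{loss}_\tau(s_t;z_\tau,z_\tau).
\]
By \eqref{eq:between},
$\operatorname{loss}_\tau(s_t;\alpha_\tau,\alpha'_\tau)\le
\operatorname{loss}_\tau(s_t;z_\tau,z_\tau)$. By Lemma~\ref{lem:small}, the
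small jobs of $\sigma$ on these machines weigh at most $W(S(\xi))$. Comparison
with \eqref{eq:psi} gives $\Psi_r\ge W_r(\sigma)$.
\end{proof}

\subsection{The algorithm and its analysis}
\label{subsec:algorithm}

Let $\mathcal G$ be the graph whose nodes are the states that satisfy (R1) and
(R3), and whose arcs are the operations permitted by the rules. The initial
state is the start node. The end of $M_m$ is permitted only if (R4) and (R5)
hold. It leads to a separate end node, which has a loop. For $r<m$, the end of
$M_r$ has profit $(a_{r+1}-a_r)\Psi_r$, and all other arcs have profit zero.

A plan has fewer than $mE$ operations of each of the four kinds slot, skip,
open and close. It therefore has at most $5mE$ operations in total. With
$h=\lceil\log(5mE)\rceil$, the plans correspond to the walks with $2^h$ arcs
from the start node to the end node.

We use one meter for each type. Its ticks are the slots charged to a block of
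the type, and its resets are the operations open and close for the type. Its
limit is $(1-2/H)g$ at a state with an open block of length $g$, and $1$ at all
other nodes. The strict plans are exactly the $1$-valid walks. Since
$(1+1/H)(1-2/H)\le1-1/H$, every $(1+1/H)$-valid walk is an admissible plan.

\begin{description}
\item[Algorithm $\mathcal B_1$.]
\item[Input:] An instance of $P|C_{\max}\le T|\TMC$ with the costs
\eqref{eq:cost} and $a_1\le\cdots\le a_m$, and a number $0<\varepsilon\le1$.
\item[Output:] A schedule or $\mathrm{FAIL}$.
\item[Step 1.] Scale so that $T=1$. If some $p_j$ exceeds $1$ or $P(\J)>m$,
return $\mathrm{FAIL}$.
\item[Step 2.] Sort the small jobs, form and sort the classes and types, and
build $\mathcal G$.
\item[Step 3.] Apply Lemma~\ref{lem:walk} with $\eta=1/H$. If no walk is found,
return $\mathrm{FAIL}$.
\item[Step 4.] Convert the resulting plan into a schedule as in
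Section~\ref{subsec:sound}, and return this schedule.
\end{description}

\begin{theorem}
\label{thm:deadline}
Let $c_{ij}=a_iw_j+b_j$ and $0<\varepsilon\le1$. Every schedule returned by
$\mathcal B_1$ has makespan at most $(1+\varepsilon)T$. If some schedule meets
the deadline $T$, then $\mathcal B_1$ returns a schedule of cost at most
$Z^*(T)$. The running time is
\begin{equation}
    O(n\log(n+1))+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,m^{O(1/\varepsilon)}.
    \label{eq:new-time}
\end{equation}
\end{theorem}

\begin{proof}
The makespan bound follows from Lemma~\ref{lem:sound}, because
$3\delta\le\varepsilon$. Let $\sigma$ be a schedule of cost $Z^*(T)$ that meets
the deadline. By Lemma~\ref{lem:complete}, some strict plan has profit at least
$\sum_{r<m}(a_{r+1}-a_r)W_r(\sigma)$. Step~3 thus finds an admissible plan with
at least this profit. By Lemma~\ref{lem:sound}, the returned schedule
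$\widehat\sigma$ satisfies
\[
    \sum_{r<m}(a_{r+1}-a_r)W_r(\widehat\sigma)
    \ge\sum_{r<m}(a_{r+1}-a_r)W_r(\sigma),
\]
and \eqref{eq:prefix-cost} gives $Z(\widehat\sigma)\le Z(\sigma)$.

We count the states. Both $\lambda\le1$ and $\xi\le m$ are multiples of
$\delta^2$, and there are fewer than $E$ counters $s_t$, each smaller than
$mE$. These components and the machine index take $(mE)^{O(E)}$ values. Once
they are fixed, (R3) leaves $O(\Gamma\log(mE))$ values for each of
$\alpha_\tau$ and $\alpha'_\tau$. There are $O(E\log E)$ types, and
$\Gamma=O(E^3)$. By Lemma~\ref{lem:walk}, Step~3 takes time
\[
    (mE)^{O(E)}\,\bigl(E\log(mE)\bigr)^{O(E\log E)}.
\]
Since
\[
    \log E\cdot\log\log(mE)\le\log^2E+\bigl(\log\log(mE)\bigr)^2
    =O\bigl(\log^2E+\log m\bigr),
\]
this is $2^{O(E\log^2E)}m^{O(E)}$. Sorting takes $O(n\log(n+1))$ time, and one
scan of the small jobs yields $W(S(\xi))$ for all possible $\xi$. The remaining
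work fits within these bounds. Finally, $E=O(1/\varepsilon)$.
\end{proof}

\section{The budget-constrained and lexicographic problems}
\label{sec:outer}

The two search procedures of \citet{Li2026} use only the properties listed in
Theorem~\ref{thm:deadline}. We recall them for completeness. Let
$\eta=\varepsilon/4$, let $T_0=\max\{\max_jp_j,\,P(\J)/m\}$, and let
$T_i=(1+\eta)^iT_0$. We use these deadlines up to the first one that is at
least $P(\J)$. There are $O(\varepsilon^{-1}\log(2m))$ of them. All calls of
$\mathcal B_1$ below have accuracy $\eta$.

\begin{description}
\item[Algorithm $\mathcal B_2$.] Call $\mathcal B_1$ with $T_0,T_1,\ldots$ in
turn. Return the first schedule of cost at most $\widehat U$.
\item[Algorithm $\mathcal B_3$.] Call $\mathcal B_1$ with $T_0,T_1,\ldots$ in
turn until a schedule is returned. Let $\widehat T$ be its makespan, and return
the output of $\mathcal B_1$ for the deadline $\widehat T$.
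\end{description}

\begin{theorem}
\label{thm:outer}
For the costs $c_{ij}=a_iw_j+b_j$, the algorithms $\mathcal B_2$ and
$\mathcal B_3$ are cost-exact schemes for $P|\TMC\le\widehat U|C_{\max}$ and
$\LEX$, respectively. Their running time is $O(\varepsilon^{-1}\log(2m))$ times
the bound \eqref{eq:new-time}.
\end{theorem}

\begin{proof}
Let $C$ be the benchmark makespan of a feasible instance. Since
$T_0\le C\le P(\J)$, some deadline $T_i$ lies in $[C,(1+\eta)C]$. For this
deadline, $\mathcal B_1$ returns a schedule whose cost is at most the benchmark
cost. Hence $\mathcal B_2$ stops no later than at $T_i$, with makespan at most
$(1+\eta)^2C$.

Likewise, in $\mathcal B_3$ we have $C\le\widehat T\le(1+\eta)^2C$. The last
call returns a schedule of cost at most $Z^*(\widehat T)\le Z^*(C)$ and
makespan at most $(1+\eta)^3C$. It remains to note that
$(1+\eta)^3\le1+\varepsilon$.
\end{proof}

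\begin{corollary}
\label{cor:inclusive}
Makespan minimization with inclusive processing sets has a PTAS with running
time $2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}m^{O(1/\varepsilon)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
Let $a_i=(n+1)^i$, $w_j=(n+1)^{m-d_j}$, $b_j=0$ and $\widehat U=n(n+1)^m$. A
schedule satisfies this budget if and only if every job $j$ is on one of
$M_1,\ldots,M_{d_j}$. Apply $\mathcal B_2$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We reduce from \textsc{Dominating Set}. Let $G$ be a graph with vertex set
$[N]$, and let $1\le k\le N$. Section~\ref{subsec:programs} describes a
nondeterministic program with $k+5$ counters that verifies a dominating set.
Section~\ref{subsec:perfect} encodes this program by jobs of integer size and
machines of capacity $O(k)$. Section~\ref{subsec:costs} adds the costs.

\subsection{Counter programs}
\label{subsec:programs}

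The program uses the following integer counters, each of which has a
\emph{charge} $\omega$:
\[
    \mathsf x_1,\ldots,\mathsf x_k,\ \mathsf p\ \ (\omega=2),\qquad
    \mathsf q,\ \mathsf c,\ \mathsf f\ \ (\omega=1),\qquad
    \mathsf g\ \ (\omega=3).
\]
An \emph{instruction} $[A\to B]$ names two disjoint sets of counters. It may be
either omitted or executed. Executing it subtracts $1$ from each counter in $A$
and adds $1$ to each counter in $B$. We use only two forms of instruction.
Either $A$ and $B$ are single counters of equal charge, or one side is
$\{\mathsf g\}$ and the other consists of one counter of charge $1$ and one of
charge $2$. In both forms,
\begin{equation}
\begin{gathered}
    \text{the signed charges of the named counters sum to zero,}\\
    \text{and those of a nonempty proper subset do not.}
\end{gathered}
    \label{eq:charges}
\end{equation}

All counters start at zero and must end at zero. Throughout the program, we
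require $0\le\mathsf x_t\le N$ for all $t$ and
$\mathsf c,\mathsf f,\mathsf g\in\{0,1\}$. The counters $\mathsf p$ and
$\mathsf q$ may become negative. Further requirements are listed after
individual instructions. A \emph{valid execution} is a choice of executed
instructions that meets all requirements.

For two counters $\mathsf u,\mathsf v$ of charge $2$, let
$\operatorname{carry}(\mathsf u,\mathsf v)$ be the sequence
\[
    [\mathsf c,\mathsf u\to\mathsf g];\quad\text{require }\mathsf c=0;\quad
    [\mathsf g\to\mathsf c,\mathsf v];\quad\text{require }\mathsf g=0.
\]
It is always entered with $\mathsf g=0$. If $\mathsf c=0$, then neither
instruction can be executed. If $\mathsf c=1$, then both must be executed. In
that case, one unit moves from $\mathsf u$ to $\mathsf v$, and $\mathsf c$
returns to $1$.

For $t\in[k]$ and $a\in[N]$, let $\operatorname{test}(t,a)$ consist of $a$
copies of $\operatorname{carry}(\mathsf x_t,\mathsf p)$, then $N$ copies of
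$\operatorname{carry}(\mathsf p,\mathsf x_t)$, and then $N-a$ copies of
$\operatorname{carry}(\mathsf x_t,\mathsf p)$. If $\mathsf c=0$, the test does
nothing. If $\mathsf c=1$, the counter $\mathsf x_t$ passes through the values
$\mathsf x_t-a$ and $\mathsf x_t-a+N$, so the test can be completed exactly
when $\mathsf x_t=a$. A completed test leaves all counters unchanged.

The program has three parts.
\begin{enumerate}
\item For each $t\in[k]$, it contains $N$ copies of
$[\mathsf p\to\mathsf x_t]$.
\item For each vertex $v$, it cont[]ains one section. For each $t\in[k]$ and each
$a$ in the closed neighborhood of $v$, the section contains
\[
    [\mathsf q\to\mathsf c];\quad\operatorname{test}(t,a);\quad
    [\mathsf c\to\mathsf f];\quad\text{require }\mathsf c=0.
\]
The section ends with
\[
    \text{require }\mathsf f=1;\quad[\mathsf f\to\mathsf q];\quad
    \text{require }\mathsf f=0.
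\]
\item For each $t\in[k]$, it contains $N$ copies of
$[\mathsf x_t\to\mathsf p]$.
\end{enumerate}

\begin{lemma}
\label{lem:program}
The program has $\Lambda=O(kN^3)$ instructions, each of which names at most one
of $\mathsf x_1,\ldots,\mathsf x_k$. It has a valid execution if and only if
$G$ has a dominating set of size at most $k$.
\end{lemma}

\begin{proof}
The first claim is immediate. Part~1 can give each $\mathsf x_t$ any value in
$\{0,\ldots,N\}$, and every test in Part~2 preserves these values. In the
section of $v$, the requirement $\mathsf f=1$ holds precisely when exactly one
test is run with $\mathsf c=1$. This is possible if and only if some
$\mathsf x_t$ is a vertex in the closed neighborhood of $v$. Each section
restores all counters, and Part~3 can return them to zero.
\end{proof}

No counter ever leaves $[-\Lambda,\Lambda]$. We may therefore express all
requirements by nonempty integer intervals
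$[l_{\mathsf u}(q),h_{\mathsf u}(q)]\subseteq[-\Lambda,\Lambda]$, where the
value of $\mathsf u$ after the $q$th instruction must lie in this interval. For
$q=0$ and $q=\Lambda$, all intervals are $\{0\}$.

\subsection{From programs to perfect schedules}
\label{subsec:perfect}

\paragraph{Sizes.}
The counters $\mathsf p,\mathsf q,\mathsf c,\mathsf f,\mathsf g$ receive the
codes $\iota=10\cdot4^0,\ldots,10\cdot4^4$, in this order. The counter
$\mathsf x_t$ receives the code $\iota=10\cdot4^5(1+4t)$. Let
\[
    L=3\max_{\mathsf u}\iota_{\mathsf u}+10
    \qquad\text{and}\qquad T=9L=O(k).
\]
For each counter $\mathsf u$, there are \emph{low items} of size
$L+\iota_{\mathsf u}$ and \emph{high items} of size
$L+\iota_{\mathsf u}+\omega_{\mathsf u}$. There are also \emph{filler items} of
size $L$. All these sizes are distinct and lie in $[L,4L/3)$.

\paragraph{Machines and jobs.}
The machines are arranged in \emph{stages} $1,\ldots,\Lambda$. Each machine has
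a \emph{default triple} of items. Stage $q$ contains the following machines.
\begin{itemize}
\item There is one \emph{instruction machine} for the $q$th instruction
$[A\to B]$. Its default triple has a high item for each counter in $A$, a low
item for each counter in $B$, and a filler if only two counters are named.
\item For each low or high size, there are $2\Lambda$ \emph{padding machines}.
The default triple of each consists of one item of that size and two fillers.
\end{itemize}
The jobs are the items of all default triples, together with one \emph{token}
for each machine. The size of a token is $T$ minus the size of the default
triple of its machine. Thus $m=O(k\Lambda^2)$, $n=4m$ and $P(\J)=mT$. A
schedule is \emph{perfect} if every load equals $T$. As the sizes are integers,
every schedule with makespan less than $T+1$ is perfect.

\begin{lemma}
\label{lem:triples}
In a perfect schedule, every machine holds one token and three items. The token
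of a padding machine is accompanied by items with the sizes of its default
triple. The token of an instruction machine is accompanied either by items with
the sizes of its default triple, or by the \emph{switched triple}, in which low
and high are interchanged for all named counters.
\end{lemma}

\begin{proof}
Every triple has size in $[3L,4L)$, so every token is larger than $T/2$. Hence
each machine holds exactly one token. Two items have total size less than $3L$,
and four items have total size at least $4L$, so the token is accompanied by
exactly three items.

Their total size minus $3L$ is the sum of their codes plus the sum of the
charges of the high items among them. The first sum is a multiple of $10$ and
the second is at most $9$. Both sums therefore agree with those of the default
triple. Divide the first sum by $10$ and write it in base $4$; there are no
carries from the lowest six digits. These digits give the numbers of items of
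$\mathsf p,\mathsf q,\mathsf c,\mathsf f,\mathsf g$ and the total number of
items of $\mathsf x_1,\ldots,\mathsf x_k$. The last number is at most one, and
the remaining digits then determine the index $t$. So the three items belong to
the same counters as the default triple. For a padding machine, the second sum
now determines whether its item is low or high. For an instruction machine, the
claim follows from \eqref{eq:charges}.
\end{proof}

\paragraph{Locations.}
For a low or high size $c$, let $n_c(q)$ be the number of items of size $c$ in
the default triples of the first $q$ stages. Suppose that the switched triple
is used exactly for the executed instructions, and that $\mathsf u$ has the
value $v$ after the $q$th instruction. Then the first $q$ stages use
\begin{equation}
    n_c(q)+v\ \text{ items of the high size $c$ of $\mathsf u$,}
    \quad
    n_c(q)-v\ \text{ items of its low size $c$.}
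    \label{eq:counts}
\end{equation}
Accordingly, define
\[
    [\underline z_c(q),\overline z_c(q)]=
    \begin{cases}
    [\,n_c(q)+l_{\mathsf u}(q),\ n_c(q)+h_{\mathsf u}(q)\,]
        &\text{if $c$ is the high size of $\mathsf u$,}\\
    [\,n_c(q)-h_{\mathsf u}(q),\ n_c(q)-l_{\mathsf u}(q)\,]
        &\text{if $c$ is the low size of $\mathsf u$.}
    \end{cases}
\]
The padding machines ensure that $n_c(q)\ge n_c(q-1)+2\Lambda$, and hence that
$\overline z_c(q-1)\le\underline z_c(q)$. For $q=0$ and $q=\Lambda$, the
interval is the single point $0$ and $n_c(\Lambda)$, respectively.

We give each job $j$ a \emph{location}
$\pi_j\in\{1,\tfrac32,2,\ldots,\Lambda\}$. The location of a token or a filler
is the stage of the machine for which it was created. The items of a low or
high size $c$ are numbered $1,\ldots,n_c(\Lambda)$. Item number $x$ has
location $q$ if $\overline z_c(q-1)<x\le\underline z_c(q)$, and location
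$q+\frac12$ if $\underline z_c(q)<x\le\overline z_c(q)$.

For a given schedule, let $q_j$ be the stage of the machine that holds job $j$.
The schedule is \emph{local} if
$q_j\in\{\lfloor\pi_j\rfloor,\lceil\pi_j\rceil\}$ for all $j$. It is \emph{on
time} if $q_j\le\lceil\pi_j\rceil$ for all $j$.

\begin{lemma}
\label{lem:equivalence}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The graph $G$ has a dominating set of size at most $k$.
\item[(ii)] There is a perfect local schedule.
\item[(iii)] There is a perfect schedule that is on time.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i), and take a valid execution. Give each machine its own token and
fillers. Use the switched triple for the executed instructions and the default
triple everywhere else. By \eqref{eq:charges}, all loads equal $T$. By
\eqref{eq:counts}, the number $z_c(q)$ of items of size $c$ used in the first
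$q$ stages lies in $[\underline z_c(q),\overline z_c(q)]$. In particular, all
items are used. Hand out the items of each size in the order of their numbers.
An item $x$ with location $q$ satisfies $z_c(q-1)<x\le z_c(q)$, so it goes to
stage $q$. An item with location $q+\frac12$ satisfies
$z_c(q-1)<x\le z_c(q+1)$, so it goes to stage $q$ or $q+1$. This proves (ii),
and (ii) clearly implies (iii).

Assume (iii). Each machine holds one token and no token is late. By induction
on the stages, every token lies in its own stage. After permuting the machines
within each stage, we may assume that every machine holds its own token. By
Lemma~\ref{lem:triples}, the schedule then defines an execution, in which an
instruction is executed when its machine holds the switched triple. Exactly
$\underline z_c(q)$ items of size $c$ satisfy $\lceil\pi_j\rceil\le q$, and all
of them lie in the first $q$ stages. By \eqref{eq:counts}, the high size of
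$\mathsf u$ shows that the value of $\mathsf u$ after the $q$th instruction is
at least $l_{\mathsf u}(q)$. The low size shows that it is at most
$h_{\mathsf u}(q)$. The execution is therefore valid, and
Lemma~\ref{lem:program} gives (i).
\end{proof}

\subsection{The costs}
\label{subsec:costs}

\begin{theorem}
\label{thm:lower}
Consider any one of the problems $P|C_{\max}\le T|\TMC$,
$P|\TMC\le\widehat U|C_{\max}$ and $\LEX$, in any one of the following
settings.
\begin{enumerate}
\item[(a)] The costs are $c_{ij}=a_iw_j$, all data are integers bounded by a
polynomial in $n$, and the cost factor is $1$.
\item[(b)] The costs are $c_{ij}=l_ip_j$, all data are integers bounded by a
polynomial in $n$, and the cost factor is $1$.
\item[(c)] The costs are $c_{ij}=a_iw_j$, the data are integers written in
binary, and the cost factor is $2^n$.
\end{enumerate}
Then no scheme runs in time $f(\varepsilon)|I|^{O(1)}$ unless
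$\mathrm{FPT}=\mathrm{W}[2]$, and no scheme runs in time
$f(\varepsilon)|I|^{o(1/\varepsilon)}$ unless ETH fails.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(2T)$. Then $1/\varepsilon=\Theta(k)$ and
\begin{equation}
    (1+\varepsilon)(T+\tfrac13)<T+1.
    \label{eq:gap}
\end{equation}
Let $\beta$ be the cost factor of the setting. In each setting, we construct in
polynomial time an instance and numbers $T'$ and $U'$ with the following two
properties.
\begin{enumerate}
\item[(Y)] If $G$ has a dominating set of size at most $k$, then the minimum
makespan is $T'$, and some schedule of makespan $T'$ has cost at most $U'$.
\item[(N)] If some schedule has makespan at most $(1+\varepsilon)T'$ and cost
at most $\beta U'$, then $G$ has such a dominating set.
\end{enumerate}
This suffices for all three problems. We run the scheme, with deadline $T'$ or
budget $U'$ where one is needed, and accept if it returns a schedule as in (N).
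In the situation of (Y), the benchmark makespan is $T'$ and the benchmark cost
is at most $U'$, so we do accept. The instance has size $N^{O(1)}$, with an
exponent independent of $k$. The two running times in the theorem would thus
solve \textsc{Dominating Set} in time $f'(k)N^{O(1)}$ and $f'(k)N^{o(k)}$,
respectively, for a computable function $f'$.

\emph{Setting (a).} Take the instance of Section~\ref{subsec:perfect} with
$T'=T$. Every machine of stage $q$ has $a_i=q$, and job $j$ has the positive
integer weight $w_j=2(\Lambda+1-\pi_j)$. The cost of a schedule is
\[
    \sum_{j}\bigl(2(\Lambda+1)q_j-q_j^2-\pi_j^2\bigr)+\sum_j(q_j-\pi_j)^2.
\]
In a perfect schedule, every machine holds four jobs. The first sum therefore
has the same value $U_0$ for all perfect schedules. The second sum is at least
$\nu/4$, where $\nu$ is the number of jobs with a non-integral location, and
equality holds exactly for local schedules. The number $U_0+\nu/4$ is an
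integer. Let $U'=U=\max\{U_0+\nu/4,\,0\}$. Since all costs are positive, a
perfect schedule has cost at most $U$ if and only if it is local. Properties
(Y) and (N) follow from Lemma~\ref{lem:equivalence}, \eqref{eq:gap} and
$P(\J)=mT$.

\emph{Setting (b).} Start from the instance of setting (a). Add a machine $M_0$
with $a_0=0$, and add a job $0$ with $p_0=T$ and $w_0=U+1+\sum_{j\ne0}w_j$. We
hide the weights in the low-order digits of new processing times:
\[
    p'_j=3w_0p_j+w_j,\qquad l_i=a_i+1,\qquad T'=(3T+1)w_0.
\]
The cost of placing $j$ on $M_i$ is now $l_ip'_j$. Let $B_i$ be the set of jobs
on $M_i$. If every $B_i$ has original load exactly $T$, then the cost is
\[
    U_1+\sum_ia_iW(B_i),
    \qquad\text{where }U_1=3w_0T\sum_il_i+\sum_jw_j.
\]
Let $U'=U_1+U$. For (Y), take a perfect local schedule and put job $0$ on
$M_0$. Every new load is at most $T'$, and the cost is at most $U'$. The
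minimum makespan is $T'$, because $p'_0=T'$.

For (N), \eqref{eq:gap} shows that every new load is less than $3w_0(T+1)$.
Every original load is therefore at most $T$, and hence equal to $T$. The cost
bound gives $\sum_ia_iW(B_i)\le U<w_0$. So job $0$ lies on $M_0$, where it is
alone. The other machines form a perfect schedule of the instance of setting
(a) with cost at most $U$, and $G$ has a dominating set of size at most $k$.

\emph{Setting (c).} Take the instance of Section~\ref{subsec:perfect} with
$T'=T$, and let $\mu=4n2^n$. Every machine of stage $q$ has $a_i=\mu^q$, and
job $j$ has $w_j=\mu^{\Lambda-\lceil\pi_j\rceil}$. Let $U'=n\mu^\Lambda$. A
schedule that is on time has cost at most $U'$. A single late job costs at
least $\mu^{\Lambda+1}>2^nU'$. Properties (Y) and (N) again follow from
Lemma~\ref{lem:equivalence}.
\end{proof}

\begin{corollary}
\label{cor:lower}
Consider makespan minimization with inclusive processing sets, or on unrelated
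machines with processing times of rank two. Neither problem has an EPTAS unless
$\mathrm{FPT}=\mathrm{W}[2]$. Neither has a $(1+\varepsilon)$-approximation
algorithm with running time $f(\varepsilon)|I|^{o(1/\varepsilon)}$ unless ETH
fails.
\end{corollary}

\begin{proof}
Number the machines of Section~\ref{subsec:perfect} by stages. The condition
$q_j\le\lceil\pi_j\rceil$ then defines inclusive processing sets. By
Lemma~\ref{lem:equivalence}, the optimal makespan is $T$ if $G$ has a
dominating set of size at most $k$, and it is at least $T+1$ otherwise.

For rank two, let $p_{ij}=p_j+a_iw_j/(4U')$, with $a_i$, $w_j$ and $U'$ as in
setting (c). A perfect schedule that is on time now has makespan at most
$T+\frac14$. Conversely, a schedule with makespan less than $T+1$ is perfect
for the sizes $p_j$. It is also on time, because a late job would add at least
$\mu/(4n)\ge1$ to the load of its machine. In both problems, \eqref{eq:gap}
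shows that the accuracy $\varepsilon=1/(2T)$ separates the two cases.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For identical machines with the costs $c_{ij}=a_iw_j+b_j$, we have given
cost-exact schemes of degree $O(1/\varepsilon)$ for the deadline-constrained,
budget-constrained and lexicographic problems. Under ETH, this degree is
optimal up to a constant factor, and it remains optimal for the special case
$c_{ij}=l_ip_j$ and for inclusive processing sets. Unless
$\mathrm{FPT}=\mathrm{W}[2]$, the efficient schemes for $P\Vert C_{\max}$ have
no counterpart in any of these models.

Three questions are not settled here. First, our reduction needs jobs of
different weights, so it says nothing about additive costs $c_{ij}=a_i+b_j$,
for which a cost-exact EPTAS may exist. Second, the lower bounds extend to the
costs $c_{ij}=s_i+a_iw_j$ by taking $s_i=0$, but our algorithm does not cover
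these costs. Third, we have not determined the best constant in the exponent
$\Theta(1/\varepsilon)$.

\end{document}
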